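# Learning curves for wide neural networks: A cavity perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely wide neural networks, suitably trained, make the same predictions as Gaussian processes. Cohen, Malka and Ringel used replicas and Feynman diagrams to average these predictions over datasets of mean size $\eta$. They found that the mean predictor is the equivalence kernel predictor plus an explicit correction, with a remainder and a variance of order $1/\eta^3$. Here we give a short and rigorous proof of this expansion by following the effect of one additional data point. The resulting bounds hold for every bounded kernel, every data distribution, every square-integrable target and every $\eta$. They reduce to $O(1/\eta^3)$ when the kernel has finite rank and the target lies in its span. For uniform data on the hypersphere we show that this is the only non-trivial case in which the two $O(1/\eta^3)$ estimates are both true.

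## I. Introduction

In the limit of infinite width, several training protocols turn a deep neural network into a Gaussian process (GP) regressor whose kernel is set by the architecture [1,2]. The learning curve of the network is then the dataset average of an explicit formula. That formula contains the inverse of a large random matrix, which makes the average difficult.

Cohen, Malka and Ringel [1] approached this average as a disordered field theory. Their main result gives the sub-leading correction to the equivalence kernel (EK) approximation and states that the predictor is self-averaging. The derivation replicates a functional integral, truncates a nested exponential, sums diagrams and sends the number of replicas to zero. The variance requires a second family of replicas. The discarded terms are assigned an order but are not bounded.

In this work we prove the result from the linear equation that defines the predictor. Adding one point to a Poisson dataset turns this equation into an exact formula for the mean and an inequality for the fluctuations. Both involve one further unknown, the posterior variance. The argument closes because *the posterior variance is itself a regression residual*, namely that of the target $K(\cdot,x)$. The same two relations therefore control it as well. We need no functional integrals, replicas, diagrams or concentration inequalities, and the deepest estimate used is Cauchy–Schwarz.

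One point in the original statement needs care. Ref. [1] writes its errors as $O(1/\eta^3)$ for all kernels, while its power counting is illustrated on kernels of finite rank. Read literally for all kernels, both error estimates are false. We therefore bound the errors in terms of the small parameter that Ref. [1] uses as its validity criterion. This covers finite and infinite rank together, and gives the literal $O(1/\eta^3)$ as a special case.

Section II reviews earlier work and Sec. III sets up the problem. Section IV states the result and contains its entire proof. Section V specializes to the hypersphere, and Sec. VI concludes. The appendices give the counterexamples and an extension to unbounded kernels of finite rank. They are not used in the main proof.

## II. Prior works

The EK goes back to Silverman [3] and is reviewed in [4]. Sollich and Williams [5] applied it to learning curves and examined its accuracy by formal perturbation theory. Poisson averaging of the dataset size was used by Malzahn and Opper [6], and the effect of one added example underlies the approximations of Sollich [7]. The formula proved here is that of Ref. [1].

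Rigorous approximations to learning curves are known for Gaussian features [8], under concentration assumptions on the features [9], and for kernels of finite rank [10]. The closest rigorous result we know of is by Niu, Liao, Ling and Mahoney [11]. They describe the mean inverse of a row-sampled matrix by a self-consistent equation, whose first-order expansion has the form of the correction in [1]. Their theorem is finite dimensional, relies on matrix concentration and conditions on a high-probability event. In the notation below its relative accuracy is $\epsilon^{3/2}$ up to logarithms, whereas the claim of [1] requires $\epsilon^2$.

Our tools come from leave-one-out analysis [12,13]. We borrow in particular from Mourtada and Rosasco [14] the idea of replacing matrix concentration by exchangeability and a rank-one update, at the price of powers of $1+K(x,x)/\sigma^2$. Those works bound the risk from above. What we add is a fluctuation estimate centered on the EK predictor, and its reuse on the targets $K(\cdot,x)$ to obtain the next order.

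## III. Theoretical background

### A. Gaussian process regression and learning curves

Let $\mu$ be a probability measure on the input space, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. As in [1], the kernel is given by its eigen-expansion

$$K(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x'),$$

valid at all $x,x'$, with $\lambda_i\ge0$ and $\{\phi_i\}$ an orthonormal basis of $L^2(\mu)$. Its *rank* is the number of non-zero $\lambda_i$, and its *span* is the span of the corresponding $\phi_i$. The target $g=\sum_ig_i\phi_i$ is any function in $L^2(\mu)$.

Given a dataset $D=\{x_1,\dots,x_N\}$ and a noise parameter $\sigma^2>0$, the GP predictor is

$$g^*(x)=\sum_{n,m}K(x,x_n)\,[K(D)+\sigma^2I]^{-1}_{nm}\,g(x_m),\tag{1}$$

where $K(D)_{nm}=K(x_n,x_m)$. We write $\langle\cdot\rangle$ for the grand-canonical average, in which $N$ is Poisson with mean $\eta$ and the points are drawn independently from $\mu$. Variances and covariances refer to this average. The learning curve is $\langle\|g^*-g\|^2\rangle$ as a function of $\eta$.

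### B. The equivalence kernel and its correction

Define

$$L_i=\frac{\lambda_i}{\lambda_i+\sigma^2/\eta},\qquad C(x,y)=\frac1\eta\sum_iL_i\phi_i(x)\phi_i(y),\qquad c(x)=C(x,x).$$

The free propagator $\mathrm{Cov}_0$ of Ref. [1] is $\sigma^2C$. The EK smoother is

$$Sf(y)=\eta\int C(y,x)f(x)\,d\mu_x=\sum_iL_if_i\phi_i(y).$$

The EK predictor, its residual and the sub-leading correction are

$$g^*_{EK}=Sg,\qquad r=g-g^*_{EK},\qquad g^*_{SL}=-S(cr).\tag{2}$$

Expanding $r$, $C$ and $c$ in eigenfunctions gives the explicit form found in [1],

$$g^*_{SL}(y)=-\frac1\eta\sum_{i,j,k}(1-L_i)L_jL_k\,g_i\,\phi_j(y)\int\phi_i\phi_j\phi_k^2\,d\mu .$$

The main result of that work is the pair of estimates

$$\langle g^*(y)\rangle=g^*_{EK}(y)+g^*_{SL}(y)+O(1/\eta^3),\qquad \langle g^*(y)^2\rangle=\langle g^*(y)\rangle^2+O(1/\eta^3).\tag{3}$$

The parameter controlling the expansion is

$$\epsilon=\sup_xc(x).$$

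On the hypersphere it equals the ratio $C_{K,\sigma^2/\eta}/\sigma^2$, whose smallness is the validity criterion of [1]. Since $K(x,x)/(\sigma^2+\eta\lambda_{\max})\le c(x)\le K(x,x)/\sigma^2$, it is finite exactly when the kernel is bounded. For a continuous kernel on a compact support, $c$ is continuous and decreases pointwise to zero with $\eta$, so $\epsilon\to0$ by Dini's theorem.

## IV. Cavity formulation of GP learning curves

**Main result.** *Let $\kappa=\sup_xK(x,x)/\sigma^2$ be finite and put $a=5(1+\kappa)^2$. For every $g\in L^2(\mu)$ and every $\eta>0$,*

$$\big\|\langle g^*\rangle-g^*_{EK}-g^*_{SL}\big\|\le3a^3\epsilon^2\|r\|,\tag{4}$$

$$\big\langle\|g^*-g^*_{EK}\|^2\big\rangle\le a^3\epsilon\,\|r\|^2.\tag{5}$$

*Both bounds also hold pointwise. The norm on the left may be replaced by the absolute value at any $y$, provided $\|r\|$ is replaced by $\sqrt{\eta\epsilon}\,\|r\|$.*

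To recover Eq. (3), let the kernel have finite rank with smallest non-zero eigenvalue $\lambda_{\min}$, and let $g$ lie in its span. Then

$$\epsilon\le\frac{\kappa\sigma^2}{\eta\lambda_{\min}},\qquad\|r\|\le\frac{\sigma^2\|g\|}{\eta\lambda_{\min}},$$

so both pointwise bounds are $O(1/\eta^3)$, uniformly in $y$. The variance of $g^*(y)$ is at most its mean square distance from $g^*_{EK}(y)$, and Eq. (3) follows.

We turn to the proof. Everything depends on $K$ and $\sigma^2$ only through $K/\sigma^2$, so we set $\sigma^2=1$.

### A. Rephrasing GP regression as a linear equation

Let $H$ be the reproducing kernel Hilbert space, with inner product $(f,h)_K=\sum_{\lambda_i>0}f_ih_i/\lambda_i$. Writing $K_x=K(\cdot,x)$, we have $(K_x,h)_K=h(x)$, and hence $h(x)^2\le\kappa\|h\|_K^2$. For a finite measure $\pi$ put

$$(f,h)_\pi=(f,h)_K+\int fh\,d\pi .$$

We regard the dataset as the measure $D=\sum_n\delta_{x_n}$, whose mean is $\nu=\eta\mu$. The predictors $g_D=g^*$ and $g_\nu=g^*_{EK}$ then solve the same equation,

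$$(g_\pi,h)_K=\int(g-g_\pi)\,h\,d\pi\qquad\text{for all }h\in H.\tag{6}$$

For $\pi=D$ this holds because Eq. (1) says $g^*=\sum_n\alpha_nK_{x_n}$ with $\alpha_n=g(x_n)-g^*(x_n)$. For $\pi=\nu$ it is the identity $L_i/\lambda_i=\eta(1-L_i)$. Subtracting Eq. (6) for two measures gives

$$(g_{\pi'}-g_\pi,h)_\pi=\int(g-g_{\pi'})\,h\,d(\pi'-\pi).\tag{7}$$

Let $C_\pi(\cdot,x)$ denote the residual $g-g_\pi$ for the particular target $g=K_x$. Then $C_D$ is the posterior covariance, and $C_\nu=C$ because $\lambda_i(1-L_i)=L_i/\eta$. For this target Eq. (6) reads

$$(C_\pi(\cdot,x),h)_\pi=h(x).\tag{8}$$

In particular $C_\pi(x,x)=\|C_\pi(\cdot,x)\|_\pi^2$. This gives $C_\pi(x,x)^2\le\kappa\,C_\pi(x,x)$, so $0\le C_\pi(x,x)\le\kappa$. For $\pi=\nu$, Eq. (8) and Cauchy–Schwarz also give

$$\eta\|C(\cdot,x)\|^2\le\epsilon,\qquad h(x)^2\le\epsilon\|h\|_\nu^2,\qquad|Sf(x)|\le\sqrt{\eta\epsilon}\,\|f\|.\tag{9}$$

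Finally, $\|Sf\|\le\|f\|$ and $\eta\|h\|^2\le\|h\|_\nu^2$ by definition.

### B. Adding one point in the grand-canonical ensemble

Denote the fluctuation and the residual of the predictor by

$$u=g^*-g^*_{EK},\qquad e=g-g^*=r-u,$$

and put

$$s(x)=C_D(x,x),\qquad t(x)=\frac{s(x)}{1+s(x)}.$$

Note that $s$ and $t$ do not depend on the target.

Let $e^+(x)$ and $u^+(x)$ be the values of $e(x)$ and $u(x)$ after the point $x$ has been added to $D$. Equations (7) and (8), with $\pi=D$ and $\pi'=D+\delta_x$, show that this addition changes the predictor by $e^+(x)\,C_D(\cdot,x)$. Evaluating at $x$ gives $e-e^+=se^+$, that is,

$$e^+=(1-t)\,e,\qquad u^+=u+te.\tag{10}$$

The only property of the ensemble we need is the Mecke identity [15],

$$\Big\langle\int\Phi(x,D)\,dD_x\Big\rangle=\int\big\langle\Phi(x,D+\delta_x)\big\rangle\,d\nu_x .\tag{11}$$

It holds whenever the right side converges absolutely, because the points are exchangeable and the Poisson weights satisfy $Np_N=\eta\,p_{N-1}$.

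All averages below converge. Indeed, Eq. (6) with $h=g^*$ gives $\|g^*\|_K^2\le\frac14\int g^2\,dD$. Hence $\langle\|u\|_\nu^2\rangle$ is finite, and $u,e,u^+,e^+$ are square integrable over $x$ and $D$.

Now take $\pi=\nu$ and $\pi'=D$ in Eq. (7):

$$(u,h)_\nu=\int e\,h\,d(D-\nu).\tag{12}$$

Choosing $h=C(\cdot,y)$ and averaging with Eqs. (10) and (11), we obtain an exact formula for the mean,

$$\langle u\rangle=-S\langle te\rangle.\tag{13}$$

Replacing $t$ by $c$ and $e$ by $r$ turns its right side into $g^*_{SL}$. It remains to bound the error of this replacement.

### C. EK as the leading order

Choose $h=u$ in Eq. (12) and average in the same way:

$$\langle\|u\|_\nu^2\rangle=\int\langle e^+u^+-eu\rangle\,d\nu .$$

Let $\theta=(1+\kappa)^{-2}$, so that $(1-t)^2\ge\theta$. By Eq. (10) and $e=r-u$,

$$\begin{aligned}e^+u^+-eu&=[1-(1-t)^2]\,u^2-t(3-2t)\,ru+t(1-t)\,r^2\\&\le\Big(1-\frac\theta2\Big)u^2+\frac6\theta\,t\,r^2,\end{aligned}$$

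where we used $3t|ru|\le\frac\theta2u^2+\frac9{2\theta}t^2r^2$ and $t\le1$. Since $\int u^2d\nu\le\|u\|_\nu^2$, the $u^2$ term can be moved to the left side. Put $\tau=\sup_x\langle t(x)\rangle$ and note that $12/\theta^2\le(a-1)^2$. We get

$$\langle\|u\|_\nu^2\rangle\le(a-1)^2\,\tau\,\eta\|r\|^2.\tag{14}$$

This holds for every target, so we may apply it to $g=K_x$. For that target $u(x)=c(x)-s(x)$ and, by Eq. (9), $\eta\|r\|^2\le\epsilon$ and $u(x)^2\le\epsilon\|u\|_\nu^2$. Therefore

$$\big\langle(s(x)-c(x))^2\big\rangle\le(a-1)^2\,\tau\,\epsilon^2.\tag{15}$$

We first use Eqs. (14) and (15) with the trivial bound $\tau\le1$. The triangle inequality gives

$$\langle\|e\|^2\rangle\le a^2\|r\|^2,\qquad\langle s(x)^2\rangle\le a^2\epsilon^2.\tag{16}$$

As $t\le s$, it follows that $\tau\le a\epsilon$. Inserting this back into Eqs. (14) and (15) yields

$$\langle\|u\|_\nu^2\rangle\le a^3\epsilon\,\eta\|r\|^2,\qquad\operatorname{Var}s(x)\le a^3\epsilon^3.\tag{17}$$

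The first of these proves Eq. (5) and, through Eq. (9), its pointwise form.

For the mean, Eq. (16) and Cauchy–Schwarz give $\|\langle te\rangle\|\le a^2\epsilon\|r\|$. We insert this in Eq. (13), once for a general target and once for the target $K_x$ at the point $x$, using Eq. (9). The results are

$$\|\langle u\rangle\|\le a^2\epsilon\|r\|,\qquad|\langle s(x)\rangle-c(x)|\le a^2\epsilon^2.\tag{18}$$

### D. The next order

By Eqs. (2) and (13), $\langle g^*\rangle-g^*_{EK}-g^*_{SL}=-Sm$, where

$$m=\langle te\rangle-cr=(\langle t\rangle-c)\,r-\langle t\rangle\langle u\rangle-\operatorname{Cov}(t,u).$$

Each of the three terms is already under control.

1. Since $0\le s-t\le s^2$, Eqs. (16) and (18) give $|\langle t\rangle-c|\le2a^2\epsilon^2$. The first term has norm at most $2a^2\epsilon^2\|r\|$.
2. Since $\langle t\rangle\le a\epsilon$, Eq. (18) bounds the norm of the second term by $a^3\epsilon^2\|r\|$.
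3. Since $t$ is a 1-Lipschitz function of $s$, we have $\operatorname{Var}t\le\operatorname{Var}s\le a^3\epsilon^3$. Cauchy–Schwarz and Eq. (5) bound the norm of the third term by $a^3\epsilon^2\|r\|$.

Hence $\|m\|\le3a^3\epsilon^2\|r\|$. The bounds $\|Sm\|\le\|m\|$ and $|Sm(y)|\le\sqrt{\eta\epsilon}\,\|m\|$ give Eq. (4) and its pointwise form. This completes the proof. ∎

Splitting the error into squared bias and variance, we obtain the learning curve

$$\langle\|g^*-g\|^2\rangle=\|g-g^*_{EK}-g^*_{SL}\|^2+O(\epsilon\|r\|^2),\tag{19}$$

with a constant depending only on $\kappa$. For a kernel of finite rank and a target in its span, the last term is $O(1/\eta^3)$.

## V. Uniform datasets

We now restore $\sigma^2$, and take $\mu$ uniform on the unit hypersphere and $K$ a continuous dot-product kernel. The eigenfunctions are the hyperspherical harmonics $Y_{lm}$, with eigenvalues $\lambda_l$ of multiplicity $\deg(l)$. Since $\sum_mY_{lm}(x)^2=\deg(l)$, the function $c$ is constant:

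$$c(x)=\epsilon=\frac{C_{K,\sigma^2/\eta}}{\sigma^2},\qquad C_{K,\sigma^2/\eta}=\frac{\sigma^2}{\eta}\sum_l\deg(l)L_l .$$

Equation (2) becomes $g^*_{SL}=-\epsilon Sr$, which is the formula of [1],

$$g^*_{SL}=-\sum_{l,m}\frac{\eta^{-1}\lambda_l\,C_{K,\sigma^2/\eta}}{(\lambda_l+\sigma^2/\eta)^2}\,g_{lm}Y_{lm}.\tag{20}$$

The renormalized neural tangent kernels of [1] have finite rank, so Eq. (3) holds for polynomial targets in their span. Targets such as $|w\cdot x|$, and untrimmed kernels with $\sigma^2>0$, are covered by Eqs. (4) and (5).

In this setting we can determine exactly when Eq. (3) is true. Appendix A shows that, as $\eta\to\infty$,

$$\eta^3\int\operatorname{Var}g^*(y)\,d\mu_y\ \ge\ (1-o(1))\Big(\sum_l\deg(l)L_l^2\Big)\Big(\sum_{l,m}\frac{\sigma^4g_{lm}^2}{(\lambda_l+\sigma^2/\eta)^2}\Big).\tag{21}$$

For non-zero $K$ and $g$, both sums are positive and increase with $\eta$. The first tends to the rank of $K$. The second diverges if $g$ has a component with $\lambda_l=0$. Thus *Eq. (3) holds uniformly in $y$ if and only if $K$ has finite rank and $g$ lies in its span.* Appendix B shows that the estimate for the mean also fails on its own, already for $K=\exp(x\cdot x')$ and a constant target.

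## VI. Discussion and outlook

We have derived the EK predictor, its correction and self-averaging from Eq. (12), tested against two functions. The derivation also explains the correction. A training point reduces its own residual by the factor $1/(1+s)$, so it pulls on the predictor less strongly than the EK approximation assumes. The term $g^*_{SL}$ is this loss to first order in $s$.

Our bounds are informative when $\epsilon$ is small. Appendix C shows that some such condition is needed, since otherwise the remainder can be a fixed fraction of the EK residual at arbitrarily large $\eta$. Unbounded kernels have $\epsilon=\infty$, and we treat them only at finite rank, in Appendix B. We have not addressed the separate approximation in [1] that replaces a noiseless kernel by a trimmed, noisy one. Our result applies once that replacement has been made.

The constants are independent of the input dimension and of the spectrum, but their growth with $\kappa$ is crude. Improving it would be necessary for numerically useful error bars at small noise.

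## Appendix A: A lower bound on the variance

We set $\sigma^2=1$ in all appendices. Here we work on the hypersphere, where

$$\epsilon'=\eta\|C(\cdot,x)\|^2=\frac1\eta\sum_l\deg(l)L_l^2$$

does not depend on $x$.

We use the standard projection of a Poisson functional onto linear statistics [15]. For $h\in L^2(\mu)$, Eq. (11) and the one-point update of Sec. IV B give

$$\operatorname{Var}\int h\,dD=\eta\|h\|^2,\qquad\operatorname{Cov}\Big(g^*(y),\int h\,dD\Big)=\int h(x)\,\langle C_D(y,x)e^+(x)\rangle\,d\nu_x .$$

Choose $h(x)=\langle C_D(y,x)e^+(x)\rangle$, which is in $L^2(\mu)$ because $|C_D|\le\kappa$. Cauchy–Schwarz and integration over $y$ give

$$V:=\int\operatorname{Var}g^*(y)\,d\mu_y\ \ge\ \iint\langle C_D(y,x)e^+(x)\rangle^2\,d\nu_x\,d\mu_y .$$

Write $C_D(y,x)=C(y,x)-u_x(y)$, where $u_x$ is the fluctuation $u$ for the target $K_x$. We estimate the two resulting terms in $L^2(\nu\times\mu)$.

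The first has norm $\sqrt{\epsilon'}\,\|\langle e^+\rangle\|$. Since $\langle e^+\rangle=r-\langle u\rangle-\langle te\rangle$, Sec. IV C shows that this is at least $\sqrt{\epsilon'}\,(1-2a^2\epsilon)\|r\|$.

By Cauchy–Schwarz, Eq. (5) for the target $K_x$, and Eq. (16), the second has squared norm at most

$$\int\langle\|u_x\|^2\rangle\,\langle e(x)^2\rangle\,d\nu_x\le a^5\epsilon\,\epsilon'\|r\|^2 .$$

Therefore

$$\sqrt V\ge\big(1-2a^2\epsilon-\sqrt{a^5\epsilon}\,\big)\sqrt{\epsilon'}\,\|r\| .$$

Since $\epsilon\to0$, this is Eq. (21).

## Appendix B: A direct series and two applications

### 1. The series

Here we use a Neumann series, a standard device in this subject [5,10]. Let $g$ be a finite combination of eigenfunctions with $\lambda_i>0$. The kernel may be unbounded, since Eqs. (6)–(8) and (12) require only $\int K(x,x)\,d\mu<\infty$.

Put $\xi=D-\nu$ and $Wf(y)=\int C(y,x)f(x)\,d\xi_x$. Equation (12) says $u=We$. Iterating with $e=r-u$ gives

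$$u=\sum_{k=1}^{n-1}(-1)^{k-1}W^kr+(-1)^{n-1}W^ne.\tag{B1}$$

Repeated use of Eq. (11) expresses $\langle\int f\,d\xi^{\otimes k}\rangle$ as a sum over partitions of the $k$ variables. The variables in each block are set equal and integrated against $\nu$. Partitions containing a singleton cancel, because of the subtraction of $\nu$ in $\xi$. Thus

$$\langle Wr\rangle=0,\qquad\langle W^2r\rangle=S(cr)=-g^*_{SL},\qquad\langle W^3r\rangle=S(c^2r).$$

On $(H,\|\cdot\|_\nu)$ the Hilbert–Schmidt norm of $W$ is given by $|W|^2=\iint C(x,x')^2\,d\xi_x\,d\xi_{x'}$. Suppose that $\eta\ge1$ and $\int c^{2p}\,d\mu\le(F/\eta)^{2p}$, for an integer $p$ and a number $F$. We have $C(x,x')^2\le c(x)c(x')$, and a partition of $2p$ variables without singletons has at most $p$ blocks. Hence

$$\langle|W|^{2p}\rangle=O(F^{2p}\eta^{-p}).\tag{B2}$$

The eigen-expansion gives $\|r\|_\nu=O(\eta^{-1/2})$. Equation (6) gives $(g^*,e)_K\ge0$, so $\|e\|_K\le\|g\|_K$ and $\|e\|_\nu=O(\eta^{1/2})$, uniformly over datasets. By Eq. (8),

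$$|W^kr(y)|=\sqrt{\eta c(y)}\;O(\eta^{-1}|W|^k),\qquad|W^ne(y)|=\sqrt{\eta c(y)}\;O(|W|^n).\tag{B3}$$

### 2. Unbounded kernels of finite rank

Let $K$ have finite rank with $\int K(x,x)^6\,d\mu<\infty$. Polynomial kernels on Gaussian data are an example. Since $c(x)\le K(x,x)/(\eta\lambda_{\min})$, Eq. (B2) holds with $p=3$ and $F=O(1)$.

Take $n=6$ in Eq. (B1). The term $S(c^2r)(y)$ is $O(\eta^{-3})$, because $|r|\le\sqrt c\,\|r\|_\nu$ and $|Sf(y)|\le\sqrt{\eta c(y)}\,\|f\|$. The averages of the three later terms are $O(\eta^{-3})$ by Eqs. (B2) and (B3). Taking $n=3$ instead gives $\langle u(y)^2\rangle=O(\eta^{-3})$.

Thus Eq. (3) holds at every $y$, for every target in the span of $K$.

### 3. Failure of the literal estimate at infinite rank

Take $K=\exp(x\cdot x')$ on the unit hypersphere in $\mathbb R^d$, $d\ge2$, and $g=1$. This kernel has infinite rank and $\lambda_0>0$. Harmonics of order above $q$ come only from Taylor terms of degree above $q$, so

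$$\eta\epsilon\le\sum_{l\le q}\deg(l)+\eta\sum_{j>q}\frac1{j!}.$$

Choosing $q=\lceil\log\eta\rceil$ shows that $F=\eta\epsilon$ grows at most as a power of $\log\eta$.

The residual is the constant $r=1-L_0=1/(1+\eta\lambda_0)$. The partitions $\{1234\}$, $\{12\}\{34\}$, $\{14\}\{23\}$ and $\{13\}\{24\}$ give, in this order,

$$\langle W^4r\rangle=L_0r\,(\epsilon^3+L_0\epsilon^2+\epsilon\epsilon'+\beta),\qquad\beta=\eta\iint C(x,x')^3\,d\mu_x\,d\mu_{x'} .$$

Here $\beta\ge0$, since a pointwise product of positive semi-definite kernels is positive semi-definite. We also have $\langle W^3r\rangle=L_0r\epsilon^2$. Equations (B1)–(B3) with $n=8$ and $p=4$ now yield, at every point,

$$\langle g^*\rangle-g^*_{EK}-g^*_{SL}=-L_0r\,(\epsilon\epsilon'+\beta)+O(\eta^{-7/2+o(1)}).$$

Since $\eta r\to1/\lambda_0$ and $\eta\epsilon\ge\eta\epsilon'\to\infty$, the remainder is not $O(1/\eta^3)$.

For a dot-product kernel of finite rank with $\lambda_0>0$, the same computation gives a remainder of exact order $\epsilon^2\|r\|$. The power of $\epsilon$ in Eq. (4) is therefore optimal.

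## Appendix C: An example without a small parameter

Let the inputs be the positive integers, with $\mu(\{j\})=2^{-j}$, $K(i,j)=\delta_{ij}$ and $g=1$. Then $\epsilon=1$ for all $\eta$. The predictor is $g^*(j)=n_j/(1+n_j)$, where $n_j$ is Poisson with mean $\eta2^{-j}$.

At $\eta=2^j$ we find $\langle g^*(j)\rangle=\exp(-1)$, whereas $g^*_{EK}(j)+g^*_{SL}(j)=\frac12-\frac18=\frac38$. Moreover,

$$\|r\|^2=\sum_k\frac{2^{-k}}{(1+2^{j-k})^2}\le3\cdot2^{-j}.$$

Along this sequence the remainder therefore has norm at least $3^{-1/2}\big(\tfrac38-\exp(-1)\big)\|r\|$, a fixed positive fraction of the EK residual.
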